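\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Qmin}{Q_{\min}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short convergence proof for the Lagrangian discretization\\ of variational mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Sarrazin's convergence theorem for the particle approximation of variational mean field games in which congestion is measured by a Moreau envelope in the Wasserstein space. The competitor is built by using twice the fact that a function takes some value no larger than its mean: first to pick one trajectory in each cell of a quantization, then to pick a delay before interpolating in time. Barycenters, optimal quantizers, fractional Sobolev spaces and estimates of the time discretization error are not needed. The resulting theorem is stronger, since the time step may vanish at any speed, independently of the regularization parameter.
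\end{abstract}

\section{Introduction}

The theory of mean field games, which goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describes equilibria among a continuum of interchangeable players. For variational games, these equilibria are found by minimizing a single energy (see the survey \cite{BCS}). Represent the population by a probability measure $Q$ on trajectories, and write $e_t\#Q$ for its distribution at time $t$. The energy is then
\[
J(Q)=\int\!\!\int_0^T L(\gamma'(t))\,dt\,dQ(\gamma)+\int_0^T F(e_t\#Q)\,dt+G(Q).
\]
Its terms account for motion, for congestion and for the goals of the players. A typical $F$ vanishes on densities bounded by $1$ and is infinite on all other measures, so that a finite population has infinite energy.

\medskip
\noindent\textbf{The particle scheme:}
Sarrazin \cite{Sar} minimizes over $N$ trajectories, possibly piecewise affine with a time step $h$, after replacing $F$ by
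\begin{equation}\label{eq:moreau}
F_\epsilon(\mu):=\inf_{\rho}\left[\frac{W_2^2(\mu,\rho)}{2\epsilon}+F(\rho)\right].
\end{equation}
The main theorem of that paper consists of a lower bound, an upper bound, and the resulting convergence of discrete minimizers to minimizers of $J$ (\cite[Proposition 4, Corollary 4.1 and Proposition 8]{Sar}). We reprove all of it. We do not revisit the complements of \cite{Sar} on strong convergence of densities, duality and numerics.

The work lies in the upper bound, where a minimizer must be approximated by $N$ curves within distance $o(\sqrt\epsilon)$, at almost no extra kinetic cost. The only earlier proof we know, that of \cite{Sar}, follows M\'erigot and Mirebeau's treatment of the Euler equations \cite{MM}. It embeds the curves in a Hilbert space $\mathbb H^s$, proves that an optimal quantizer exists there and can be supported on barycenters, and applies Jensen's inequality to them. The time discretization is then handled by H\"older estimates, and one of the errors gets divided by $\epsilon$. This leads to the condition $h^{2/r'}=o(\epsilon)$, where $r$ is the growth exponent of $L$ and $r'=r/(r-1)$; for quadratic $L$ it reads $h=o(\epsilon)$.

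\medskip
\noindent\textbf{Two choices that do no worse than the mean:}
In space, we start from any quantization with small error in the uniform norm. In each cell we pick a curve for which the \emph{sum} of the kinetic energy and of a multiple of the squared distance to the center is at most its mean over the cell. The energy of the scheme is bounded by a sum of this very form, so nothing else has to be estimated. In time, we delay all curves by the same amount $u\in[0,h]$ before interpolating. The mean over $u$ of the Riemann sum for the congestion is at most its integral, so some delay does not increase this term at all. This removes the condition linking $h$ and $\epsilon$.

Several ingredients are borrowed. The optimal assignment of initial positions appears in \cite{MM}, and the translation of the curves and the argument for the lower bound come from \cite{Sar}. Sampling on a translated time grid is a classical device, used for congested motions by Lavenant and Santambrogio \cite[Proposition 5.3]{LS}. Approximating a measure on paths by finitely many of its own trajectories is also familiar \cite{AF,FLOS}, and our rule for selecting them is modeled on the proximal step of Moreau and Yosida. Our contribution is to observe that these two choices can replace the constructions described above.

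\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation:}
We fix $T>0$ and a compact set $\Omega\subset\R^d$. The space $\Gamma=\mathcal C([0,T],\R^d)$ carries the uniform norm $\norm{\cdot}$, and $e_t(\gamma)=\gamma(t)$. We write $\Prob(X)$ for the probability measures on $X$, and $\Prob_N(X)$ for those of the form $\frac1N\sum_{i=1}^N\delta_{x_i}$, repetitions being allowed. Convergence of measures is always narrow convergence. The quadratic Wasserstein distances on $\Prob(\R^d)$ and $\Prob(\Gamma)$, with values in $[0,+\infty]$, are denoted by $W_2$ and $W_\Gamma$.

\medskip
\noindent\textbf{Assumptions:}
The function $L:\R^d\to\R$ is convex and, for some $r>1$ and $C>0$,
\[
\frac{|p|^r}{rC}-C\le L(p)\le \frac Cr|p|^r+C .
\]
The function $F:\Prob(\R^d)\to\R\cup\{+\infty\}$ is lower semi-continuous (l.s.c.), bounded below, and infinite outside $\Prob(\Omega)$. The function $G:\Prob(\Gamma)\to\R$ is continuous and bounded below, and $\mu^0\in\Prob(\Omega)$. In \cite{Sar} it is also assumed that $F$ is convex, that $\Omega$ is smooth and that $\mu^0$ has a density; we do not need this. Adding constants affects none of the convergence statements, so we suppose that $L,F,G\ge0$. We set
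\[
A(\gamma):=\int_0^TL(\gamma'(t))\,dt\quad(+\infty\text{ if }\gamma\notin\mathbb W^{1,r}),\qquad \Act(Q):=\int_\Gamma A\,dQ .
\]

We use three textbook facts, all of which are also needed in \cite{Sar}. See \cite{AGS,Vil} for the first two and \cite[Chapter 4]{Giu} for Tonelli's theorem.
\begin{itemize}
\item[(a)] For $W=W_2$ or $W_\Gamma$, the triangle inequality holds, $W$ is jointly l.s.c., and push-forwards by $1$-Lipschitz maps do not increase distances. If $\nu_n\to\nu$ and $W(\nu_n,\nu_n')\to0$, then $\nu_n'\to\nu$.
\item[(b)] (Birkhoff) The atoms $x_i$ and $x_i'$ of two measures $\mu,\mu'\in\Prob_N(\R^d)$ can be numbered so that $\frac1N\sum_i|x_i-x_i'|^2=W_2^2(\mu,\mu')$.
\item[(c)] (Tonelli, Arzel\`a--Ascoli) The function $A$ is l.s.c.\ on $\Gamma$, and the sets $\{A\le c,\ |\gamma(0)|\le c\}$ are compact. Hence $\Act$ is l.s.c. By the Markov inequality and Prokhorov's theorem, a sequence $(Q_n)$ is relatively compact if $\Act(Q_n)$ is bounded and $e_0\#Q_n$ converges.
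\end{itemize}

\section{The Lagrangian setting and the convergence theorem}

The continuous problem is
\[
(\mathcal M):\quad\inf\{J(Q)\mid Q\in\Prob(\Gamma),\ e_0\#Q=\mu^0\},\qquad J=E+G,\qquad E(Q):=\Act(Q)+\int_0^TF(e_t\#Q)\,dt .
\]
We treat the two schemes of \cite{Sar} together, by allowing the time step $h$ to be $0$. If $h=T/M$ with $M$ a positive integer, let $[t]_h=h\lfloor t/h\rfloor$, and let $\Gamma_h$ be the set of curves which are affine on each $[kh,(k+1)h]$. If $h=0$, let $[t]_0=t$ and $\Gamma_0=\Gamma$. Define
\[
E_{h,\epsilon}(Q):=\Act(Q)+\int_h^TF_\epsilon(e_{[t]_h}\#Q)\,dt .
\]
For $h>0$ the integral equals $h\sum_{k=1}^{M-1}F_\epsilon(e_{kh}\#Q)$, as in \cite{Sar}. Given $\epsilon_N>0$, a time step $h_N\ge0$ and $\mu_N^0\in\Prob_N(\R^d)$, the discrete problem is
\[
(\mathcal M_N):\quad\inf\{J_N(Q)\mid Q\in\Prob_N(\Gamma_{h_N}),\ e_0\#Q=\mu^0_N\},\qquad J_N:=E_{h_N,\epsilon_N}+G .
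\]

\begin{prop}
The functions $F_\epsilon$, $J$ and $J_N$ are l.s.c., and $(\mathcal M)$ and $(\mathcal M_N)$ have minimizers.
\end{prop}

\begin{proof}
In \eqref{eq:moreau}, a jointly l.s.c.\ function is minimized over the compact set $\Prob(\Omega)$, so $F_\epsilon$ is l.s.c. By Fatou's lemma and (c), so are $J$ and $J_N$. The constraints are closed, and (c) gives compactness of minimizing sequences. (If the infimum is infinite, any admissible measure is a minimizer.)
\end{proof}

The uniform quantization error of $Q\in\Prob(\Gamma)$ is
\[
\sigma_N(Q):=\inf\{W_\Gamma^2(\tilde Q,Q)\mid\tilde Q\in\Prob_N(\Gamma)\}.
\]

\begin{thm}\label{thm:main}
Assume that $\epsilon_N\to0$ and $h_N\to0$.
\begin{itemize}
\item \textbf{(Lower bound)} If $Q_N\to Q$ in $\Prob(\Gamma)$, then $J(Q)\le\liminf_N J_N(Q_N)$.
\item \textbf{(Upper bound)} Let $Q$ be admissible for $(\mathcal M)$, with $J(Q)<+\infty$, and assume that
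\begin{equation}\label{eq:hyp}
\sigma_N(Q)+W_2^2(\mu_N^0,\mu^0)=o(\epsilon_N).
\end{equation}
Then there are measures $\hat R_N$, admissible for $(\mathcal M_N)$, such that $\hat R_N\to Q$ and $\limsup_NJ_N(\hat R_N)\le J(Q)$.
\end{itemize}
\end{thm}

\begin{cor}\label{cor:min}
Assume that $\epsilon_N\to0$, that $h_N\to0$, and that \eqref{eq:hyp} holds for one minimizer $\Qmin$ of $(\mathcal M)$ with finite energy. Let $Q_N$ minimize $(\mathcal M_N)$. Then $J_N(Q_N)\to J(\Qmin)$, the sequence $(Q_N)$ is relatively compact, and all its cluster points minimize $(\mathcal M)$. If the minimizer is unique, then $Q_N\to\Qmin$.
\end{cor}

\begin{rmk}
These statements contain those of \cite{Sar}. The assumption there is $\tau_N+W_2^2(\mu_N^0,\mu^0)=o(\epsilon_N)$, where $\tau_N$ is defined like $\sigma_N(\Qmin)$, but with the norm of $\mathbb H^s$ for some $s>\frac12$. Since $\norm{\cdot}\le C_s\norm{\cdot}_{\mathbb H^s}$, we have $\sigma_N(\Qmin)\le C_s^2\tau_N$, and \eqref{eq:hyp} follows. The case $h_N=0$ gives \cite[Proposition 4 and Corollary 4.1]{Sar}. The case $h_N>0$ gives \cite[Proposition 8]{Sar} and the convergence of fully discrete minimizers, without the assumption $h_N^{2/r'}=o(\epsilon_N)$. Finiteness of $J(\Qmin)$ is implicit in the compactness argument of \cite{Sar}, and the upper bound stated there is trivial when it fails.
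\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:main} (Lower bound)]
Fix $t\in(0,T)$, and set $t_N=[t]_{h_N}$ and $\mu_N=e_{t_N}\#Q_N$. Since $Q_N\otimes\delta_{t_N}\to Q\otimes\delta_t$ and $(\gamma,s)\mapsto\gamma(s)$ is continuous, we have $\mu_N\to e_t\#Q$.

Let $c>\liminf_NF_{\epsilon_N}(\mu_N)$. By \eqref{eq:moreau}, along a subsequence there are measures $\rho_N$ with $F(\rho_N)\le c$ and $W_2^2(\mu_N,\rho_N)\le2c\,\epsilon_N$. Then $\rho_N\to e_t\#Q$ by (a), whence $F(e_t\#Q)\le c$. This proves that
\[
F(e_t\#Q)\le\liminf_{N\to\infty}\ \mathbf 1_{[h_N,T]}(t)\,F_{\epsilon_N}(e_{[t]_{h_N}}\#Q_N).
\]
Integrate in $t$ using Fatou's lemma, and add the l.s.c.\ terms $\Act$ and $G$.
\end{proof}

\section{Discretization in space}

The first choice is that of one trajectory in each cell.

\begin{lem}\label{lem:space}
Let $Q\in\Prob(\Gamma)$ satisfy $e_0\#Q=\mu^0$, and let $a>0$ be such that $\sigma_N(Q)<a^2$ and $W_2(\mu_N^0,\mu^0)\le a$. For every $\lambda>0$, there is $R\in\Prob_N(\Gamma)$ with $e_0\#R=\mu_N^0$ and
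\begin{equation}\label{eq:space}
\Act(R)+\lambda W_\Gamma^2(R,Q)\le\Act(Q)+34\lambda a^2 .
\end{equation}
\end{lem}

\begin{proof}
Take $\tilde Q=\frac1N\sum_i\delta_{z_i}$ and a transport plan $\frac1N\sum_i\delta_{z_i}\otimes Q^i$ from $\tilde Q$ to $Q$ of cost at most $a^2$. The ``cells'' $Q^i\in\Prob(\Gamma)$ thus satisfy
\[
Q=\frac1N\sum_iQ^i,\qquad\frac1N\sum_i\int\norm{\gamma-z_i}^2\,dQ^i(\gamma)\le a^2 .
\]
By (a), $W_2(\mu_N^0,e_0\#\tilde Q)\le2a$. By (b), we can number the atoms $x_i$ of $\mu_N^0$ so that $\frac1N\sum_i|x_i-z_i(0)|^2\le4a^2$. Let $S_i\gamma=\gamma-\gamma(0)+x_i$ be the translate of $\gamma$ which starts at $x_i$. Then $A(S_i\gamma)=A(\gamma)$, and
\[
\norm{S_i\gamma-z_i}^2\le\big(2\norm{\gamma-z_i}+|x_i-z_i(0)|\big)^2\le8\norm{\gamma-z_i}^2+2|x_i-z_i(0)|^2 .
\]
For each $i$, choose a curve $\gamma_i$ at which the function
\[
\gamma\mapsto A(\gamma)+2\lambda\norm{S_i\gamma-z_i}^2
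\]
does not exceed its mean with respect to $Q^i$, and set $R=\frac1N\sum_i\delta_{S_i\gamma_i}$. Then $e_0\#R=\mu^0_N$, and averaging over $i$ gives
\[
\Act(R)+2\lambda W_\Gamma^2(R,\tilde Q)\le\Act(Q)+2\lambda(8a^2+8a^2).
\]
Since $W_\Gamma^2(R,Q)\le2W_\Gamma^2(R,\tilde Q)+2a^2$, inequality \eqref{eq:space} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (Upper bound), case $h_N=0$]
Set $a_N^2=\sigma_N(Q)+W_2^2(\mu_N^0,\mu^0)+\epsilon_N^2$, which is $o(\epsilon_N)$. Let $R_N$ be given by Lemma \ref{lem:space} with $a=a_N$ and $\lambda=T/(2\epsilon_N)$. Taking $\rho=e_t\#Q$ in \eqref{eq:moreau}, we get
\[
F_{\epsilon_N}(e_t\#R_N)\le F(e_t\#Q)+\frac{W_\Gamma^2(R_N,Q)}{2\epsilon_N}.
\]
After integration in $t$, the last term becomes $\lambda W_\Gamma^2(R_N,Q)$. Hence \eqref{eq:space} yields both
\begin{equation}\label{eq:RN}
E_{0,\epsilon_N}(R_N)\le E(Q)+17\,T\,\frac{a_N^2}{\epsilon_N}
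\qquad\text{and}\qquad
W_\Gamma^2(R_N,Q)\le\frac{2\epsilon_N}{T}\Act(Q)+34a_N^2 .
\end{equation}
In particular $R_N\to Q$, so $G(R_N)\to G(Q)$, and we can take $\hat R_N=R_N$.
\end{proof}

\section{Discretization in time}

The second choice is that of a delay. Let $h=T/M$ and $u\in[0,h]$. Extend each $\gamma\in\Gamma$ by $\gamma(0)$ at negative times, and let $P_{h,u}\gamma\in\Gamma_h$ be the curve with value $\gamma(kh-u)$ at time $kh$, for $k=0,\dots,M$. The map $P_{h,u}$ is $1$-Lipschitz on $\Gamma$ and preserves starting points. Moreover, $\norm{P_{h,u}\gamma-\gamma}\le\omega_\gamma(2h)$, where $\omega_\gamma$ is the modulus of continuity of $\gamma$.

\begin{lem}\label{lem:time}
For every $R\in\Prob(\Gamma)$, $\epsilon>0$ and $h=T/M$, there is $u\in[0,h]$ such that
\[
E_{h,\epsilon}(P_{h,u}\#R)\le E_{0,\epsilon}(R)+hL(0).
\]
\end{lem}

\begin{proof}
Since $L\ge0$, we have $A(\gamma(\cdot-u))\le A(\gamma)+hL(0)$. By Jensen's inequality on each interval of the grid, affine interpolation does not increase $A$. So $\Act(P_{h,u}\#R)\le\Act(R)+hL(0)$ for every $u$.

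Set $g(t)=F_\epsilon(e_t\#R)\ge0$. The congestion term of $P_{h,u}\#R$ is $h\sum_{k=1}^{M-1}g(kh-u)$. Its mean over $u\in[0,h]$ is $\int_0^{T-h}g\le\int_0^Tg$, and we choose $u$ for which it does not exceed this mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (Upper bound), general case]
Let $R_N$ be as in \eqref{eq:RN}. Let $P_N=P_{h_N,u_N}$, where $u_N$ is given by Lemma \ref{lem:time} for $R_N$ and $\epsilon_N$; if $h_N=0$, let $P_N$ be the identity. Then $\hat R_N=P_N\#R_N$ is admissible for $(\mathcal M_N)$, and
\[
J_N(\hat R_N)\le E(Q)+17\,T\,\frac{a_N^2}{\epsilon_N}+h_NL(0)+G(\hat R_N).
\]
It remains to see that $\hat R_N\to Q$. Since $P_N\gamma\to\gamma$ for every $\gamma$, dominated convergence gives $P_N\#Q\to Q$. Also $W_\Gamma(\hat R_N,P_N\#Q)\le W_\Gamma(R_N,Q)\to0$, and we conclude by (a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:min}]
The upper bound gives $\limsup_NJ_N(Q_N)\le J(\Qmin)<+\infty$. Thus $\Act(Q_N)$ is bounded for large $N$. As $\mu_N^0\to\mu^0$, the sequence $(Q_N)$ is relatively compact by (c). If a subsequence converges to $Q_\infty$, then $e_0\#Q_\infty=\mu^0$, and the lower bound along this subsequence gives
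\[
J(\Qmin)\le J(Q_\infty)\le\liminf J_N(Q_N)\le\limsup J_N(Q_N)\le J(\Qmin).
\]
Every subsequence has a further subsequence of this kind, and all the claims follow.
\end{proof}

\begin{rmk}
If $J(Q)<+\infty$ and $\mu_N^0\in\Prob_N(\Omega)$ converges to $\mu^0$, then \eqref{eq:hyp} holds whenever $\epsilon_N$ vanishes slowly enough. Indeed, $W_2(\mu_N^0,\mu^0)\to0$ because $\Omega$ is compact. Next, $Q$-almost every curve lies in $\Omega$ at a countable dense set of times, hence at all times. So $Q$ is carried by a bounded subset of the separable space $\Gamma$, and is a $W_\Gamma$-limit of finitely supported measures. Rounding their weights to multiples of $1/N$ shows that $\sigma_N(Q)\to0$.
\end{rmk}

\end{document}
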